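\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Leverage and High-Frequency Power-Utility Maximization\\
under Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider logarithmic and power utility, with exponent $p<1$, in the
fractional Black--Scholes model with Hurst parameter $H\neq1/2$, volatility
$\sigma$ and horizon $T$. The investor may borrow and sell short but must
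stay solvent. Under proportional transaction costs $\varepsilon\downarrow0$,
the logarithm of the optimal certainty equivalent is asymptotic to a positive
multiple of $\varepsilon^{-1/H}$ if $H<1/2$ or $p\leq0$. In the remaining
case it is asymptotic to $p\sigma^2T^{2H}/(2\varepsilon^2)$. Thus, under long
memory, the growth exponent jumps at logarithmic utility. We also treat
costless trading at $n$ equidistant dates with stop-loss orders. There the
order of growth is $n$ if $H<1/2$ or $p\leq0$. For $H>1/2$, the value is
$\frac{2H-1}{2-2H}\,n\log n+O(n)$ when $0<p<1/H-1$, and it is infinite when
$p>1/H-1$.
\end{abstract}

\section{Introduction and Main Results}

Let $B^H$ be a fractional Brownian motion, that is, a centered Gaussian
process with continuous paths, $B^H_0=0$ and
$\E[(B^H_t-B^H_u)^2]=|t-u|^{2H}$. Throughout, $H\in(0,1)$ and $H\neq1/2$. The
fractional Black--Scholes market consists of cash, which earns no interest,
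and a stock with price
\begin{equation}\label{price}
S_t=\exp\left(\sigma B^H_t+\mu(t)\right),\qquad
\mu(t)=\mu_1t+\mu_2t^{2H},\qquad 0\leq t\leq T,
\end{equation}
where $\sigma>0$ and $\mu_1,\mu_2\in\R$. We denote by $(\mathcal F_t)$ the
augmented filtration of $S$. Frictionless continuous trading in this market
admits arbitrage \cite{R,Ch}. The arbitrage is removed by a finite trading
grid, and also by arbitrarily small proportional costs \cite{G}. One would
then like to know how fast the optimal utility explodes as the friction
vanishes.

Our starting point is the work of Dolinsky \cite{D} on a grid of $n$ dates,
which follows the mean--variance analysis in \cite{GMR}. For exponential
utility and the price $B^H$, he finds a certainty equivalent of order $n$.
For power utility and a price of the form \eqref{price}, he finds that the
logarithm of the certainty equivalent is only of order $n^{1-H}$, with a
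constant that is the same for every risk aversion. He points out that the two
problems have different constraints: on a fixed grid, an investor who must
stay solvent can neither borrow nor sell short. This leaves open what such an
investor can achieve with leverage, and whether her risk aversion then
matters. Leverage becomes compatible with solvency once a losing position can
be closed in time. We answer the question in two settings of this kind:
continuous trading under small proportional costs, and the grid of \cite{D}
with stop-loss orders.

The first setting is the standard one for portfolio choice in \eqref{price}.
Czichowsky and Schachermayer \cite{CS} constructed shadow prices for
exponential utility. Czichowsky, Peyre, Schachermayer and Yang \cite{CPSY}
did so for logarithmic and power utility, and proved that the value is finite
by counting the fluctuations of $B^H$. Both papers leave the quantitative
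analysis for future work. Results on the form of the long-run log-optimal
strategy were announced in \cite{P}. We are not aware of a published
determination of the small-cost behavior of the logarithmic or power value.
The usual expansions around a frictionless optimizer, as in \cite{JS}, are
unavailable because there is no such optimizer. Asymptotic results are known
for two problems with additive criteria: risk-neutral trading of $B^H$ with
price impact \cite{GNR}, and tracking of $B^H$ under proportional costs
\cite{A}.

\subsection{Transaction Costs and the Arithmetic Market}

We shall compare several markets, so we give the definitions in general. A
\emph{market} on $[0,L]$ is a pair $(b,a)$ of continuous adapted processes
with $b<a$, the bid and ask prices. A strategy is a c\`adl\`ag adapted
process $\gamma=\gamma^\uparrow-\gamma^\downarrow$ of finite variation, with
$\gamma_{0-}=0$, which gives the number of shares held. For initial wealth
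one, the cash position and the liquidation value are
\[
\beta_t=1-\int_{[0,t]}a\,d\gamma^\uparrow+\int_{[0,t]}b\,d\gamma^\downarrow,
\qquad
W_t=\beta_t+\gamma_t^+b_t-\gamma_t^-a_t .
\]
As in \cite{CPSY}, the strategy is \emph{admissible} if $W_t\geq0$ for all
$t$. Put
\[
\cE_r[\xi]:=\frac1r\log\E\left[e^{r\xi}\right]\quad(r\neq0),
\qquad \cE_0[\xi]:=\E[\xi].
\]
For the utility $w^p/p$ with $p<1$, read as $\log w$ when $p=0$, the
logarithm of the certainty equivalent is $\cE_p[\log W_L]$. We call its
supremum over admissible strategies the \emph{$p$-value} of the market. Our
main object is
\[
G_{\varepsilon,p}:=\text{the $p$-value of }(e^{-\varepsilon}S,\,S)
\text{ on }[0,T].
\]

For a continuous adapted process $Y$ and $s>0$, let $\mathcal M(Y,s)$ be the
arithmetic market $(Y-s/2,\,Y+s/2)$. Let $g_p(L)$ be the $p$-value of
$\mathcal M(B^H,1)$ on $[0,L]$, in the filtration of $B^H$. It is
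nonnegative, and nondecreasing in $p$ and $L$. By self-similarity,
\begin{equation}\label{scaling}
\text{the $p$-value of $\mathcal M(B^H,s)$ on $[0,L]$ equals }
g_p\bigl(Ls^{-1/H}\bigr).
\end{equation}

\subsection{Main Result}

\begin{theorem}\label{thm1}
Let $H\neq1/2$ and $p<1$.
\begin{enumerate}
\item[(i)] If $H<1/2$ or $p\leq0$, then the limit
$c_{H,p}:=\lim_{L\to\infty}g_p(L)/L$ exists in $(0,\infty)$, and
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{1/H}G_{\varepsilon,p}
=c_{H,p}\,\sigma^{1/H}T .
\]
Moreover, $|p|\,c_{H,p}$ has a finite positive limit as $p\to-\infty$.
\item[(ii)] If $H>1/2$ and $0<p<1$, then
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{2}G_{\varepsilon,p}
=\frac{p\,\sigma^2T^{2H}}{2}.
\]
\end{enumerate}
\end{theorem}

The price crosses a distance equal to the spread about $\varepsilon^{-1/H}$
times. In case (i), each crossing is worth a constant factor in wealth, and
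this factor depends on the risk aversion. In case (ii) this scaling argument
gives the wrong exponent. The value comes instead from rare trends that last
for the whole horizon, during which the investor holds nearly the maximal
leverage.

The proof does not use shadow prices. It rests on a pathwise method for
transferring strategies between markets (Lemma~\ref{transfer}). In the
hardest case, $H>1/2$ and $p<0$, it also needs a decoupling inequality that
remains valid under long memory (Lemma~\ref{decoupling}).

\subsection{Stop-Loss Extension}

We now remove the costs and return to the grid $t_k=kT/n$. At time $t_k$,
$0\leq k<n$, the investor chooses $\mathcal F_{t_k}$-measurable variables
$\pi_k\in\R$ and $\ell_k\in(0,1]$. She puts the fraction $\pi_k$ of her
wealth in the stock. She also leaves an order to close the position if its
loss reaches the fraction $\ell_k$ of that wealth. Her gross return over the
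period is
\[
F_k=
\begin{cases}
1-\ell_k,&\text{if }\displaystyle\min_{t_k\leq t\leq t_{k+1}}
\pi_k\left(S_t/S_{t_k}-1\right)\leq-\ell_k,\\[6pt]
1+\pi_k\left(S_{t_{k+1}}/S_{t_k}-1\right),&\text{otherwise.}
\end{cases}
\]
The strategies of \cite{D} correspond to $\pi_k\in[0,1]$ and $\ell_k=1$, for
which the order is never executed. Define
\[
\widehat G_{n,p}:=\sup_{\pi,\ell}\ \cE_p\Bigl[\sum_{k<n}\log F_k\Bigr],
\qquad p_H:=\frac{1-H}{H}.
\]

\begin{theorem}\label{thm2}
Let $H\neq1/2$ and $p<1$.
\begin{enumerate}
\item[(i)] If $H<1/2$ or $p\leq0$, there are constants $0<c<C<\infty$ such
that $cn\leq\widehat G_{n,p}\leq Cn$ for all large $n$.
\item[(ii)] If $H>1/2$ and $0<p<p_H$, then, as $n\to\infty$,
\[
\widehat G_{n,p}=\frac{2H-1}{2-2H}\,n\log n+O(n).
\]
\item[(iii)] If $H>1/2$ and $p_H<p<1$, then $\widehat G_{n,p}=\infty$ for
every $n$.
\end{enumerate}
\end{theorem}

The strategies behind the lower bounds use only the grid prices and the
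investor's own wealth. The threshold $p_H$ is Molchan's persistence exponent
\cite{Mo}:
\begin{equation}\label{molchan}
\PP\Bigl(\max_{0\leq t\leq1}B^H_t\leq x\Bigr)=x^{p_H+o(1)},
\qquad x\downarrow0 .
\end{equation}

\section{Proof of the Main Result}\label{sec:main}

We write $X$ for a fractional Brownian motion and put $d:=H-1/2$. The
constants $c,C>0$ may change from line to line. They may depend on fixed
parameters, but never on $L$, $N$, $n$ or $\varepsilon$.

A convex combination of admissible strategies is admissible, and its
liquidation value is at least the corresponding convex combination.
Strategies on consecutive intervals can be concatenated by liquidating and
reinvesting, and their terminal values then multiply.

We write $p\prec p'$ if either $p=p'=0$, or $p<p'<1$ and $pp'>0$. Put $r=0$
in the first case and $r=(1/p-1/p')^{-1}>0$ in the second. H\"older's
inequality gives
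\begin{equation}\label{holder}
\cE_p[\xi+\xi']\leq\cE_{p'}[\xi]+\cE_r[\xi'] .
\end{equation}
For negative $p$, this follows by applying it to
$e^{-\xi}=e^{-\xi-\xi'}e^{\xi'}$.

For a continuous path $x$ on the time interval under consideration, $\TV(x)$
is its total variation, and
\[
\cV_\rho(x):=\inf\left\{\TV(A):\ A\text{ continuous},\
\|x-A\|_\infty\leq\rho\right\}
\]
is its truncated variation (see \cite{Lo}). Note that
$\cV_\rho(x+y)\leq\cV_\rho(x)+\TV(y)$.

\subsection{Pathwise Estimates}

\begin{lemma}\label{transfer}
Let $(b,a)$ and $(b',a')$ be markets on $[0,L]$ in the same filtration, and
let $\kappa\in(0,1)$. Let $0=\tau_0<\dots<\tau_\nu<\tau_{\nu+1}=L$ be
stopping times, with $\nu$ random and finite. Suppose that there are
$\mathcal F_{\tau_i}$-measurable, strictly increasing affine maps $\Psi_i$
such that
\[
\Psi_i(b')\geq b+\kappa(a-b),\qquad \Psi_i(a')\leq a-\kappa(a-b)
\qquad\text{on }[\tau_i,\tau_{i+1}].
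\]
Then for every admissible strategy in $(b,a)$ there is an admissible strategy
in $(b',a')$ with $W'_L\geq\kappa^\nu W_L$.
\end{lemma}

\begin{proof}
Let $U_t:=W_t+(a_t-b_t)|\gamma_t|$ be the cash needed to acquire the
portfolio $(\beta_t,\gamma_t)$, so that $U_{0-}=1$. Let $\alpha_i$ be the
slope of $\Psi_i$. Set $\gamma':=\kappa^i\alpha_i\gamma$ on
$[\tau_i,\tau_{i+1})$ and $\gamma'_L:=0$. In bounding $W'$ from below we may
assume that at each $\tau_i$ the old position is closed before the new one is
opened, since netting trades only saves costs. We show by induction that the
cash after closing is at least $\kappa^iU_{\tau_i-}$. This holds for $i=0$.

For $t\in[\tau_i,\tau_{i+1})$ consider the following round trip: open the
position $\gamma_{\tau_i-}$ at $\tau_i$, copy the trades of $\gamma$ on
$[\tau_i,t]$, and close at $t$. At the prices $(b,a)$ its profit is
$W_t-U_{\tau_i-}$. At the prices $(\Psi_i(b'),\Psi_i(a'))$ no trade is worse,
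and the closing trade is better by at least $\kappa(a_t-b_t)|\gamma_t|$. The
constant term of $\Psi_i$ cancels over a round trip. Multiplying by
$\kappa^i$ and using $W_t\geq0$, we obtain
\[
W'_t\geq\kappa^i\bigl(W_t+\kappa(a_t-b_t)|\gamma_t|\bigr)
\geq\kappa^{i+1}U_t\geq0 .
\]
Letting $t\uparrow\tau_{i+1}$ completes the induction. For $i=\nu$, the first
inequality gives $W'_L\geq\kappa^\nu W_{L-}\geq\kappa^\nu W_L$, because a
trade cannot increase the liquidation value.
\end{proof}

The next lemma collects what we need for arithmetic markets. Part (b) is a
sharp form of the principle in \cite{CPSY} that fluctuations bound wealth.

\begin{lemma}\label{pathwise}
Let $Y,Y'$ be continuous adapted processes on $[0,L]$.
\begin{enumerate}
\item[(a)] Let $s>s'>0$. There are $C,\rho>0$, depending only on $s,s'$, such
that for each admissible strategy in $\mathcal M(Y,s)$ there is one in
$\mathcal M(Y',s')$ with $\log W'_L\geq\log W_L-C\cV_\rho(Y-Y')$.
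\item[(b)] For $0<\rho<1/2$, every admissible strategy in $\mathcal M(Y,1)$
satisfies $\log W_L\leq\cV_\rho(Y)/(1-2\rho)$.
\item[(c)] Let $s\in(1,2]$. There are $C>0$ and $\rho\in(0,1)$, depending
only on $s$, with the following property. If $h$ is deterministic, continuous
and monotone on each of $k$ intervals partitioning $[0,L]$, then some
admissible strategy in $\mathcal M(Y,1)$ satisfies
$\log W_L\geq\TV(h)/s-Ck-C\cV_\rho(Y-h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\rho=(s-s')/16$. Let $\tau_{i+1}$ be the first time after $\tau_i$
at which $Y-Y'$ has moved by $4\rho$, capped at $L$. Let $\Psi_i$ be the
translation by $(Y-Y')_{\tau_i}$. Lemma~\ref{transfer} applies with
$\kappa=4\rho/s$. A path within distance $\rho$ of $Y-Y'$ moves by at least
$2\rho$ on each completed interval, so $\nu\leq\cV_\rho(Y-Y')/(2\rho)$.

(b) Fix a sample path and a continuous $A$ of finite variation with
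$\|Y-A\|_\infty\leq\rho$. Put $s=1-2\rho$ and
$U=\beta+\gamma A+s|\gamma|/2$. Since $b\leq A-s/2$ and $A+s/2\leq a$,
trading does not increase $U$, and $U\geq W+s|\gamma|\geq s|\gamma|$. Hence
$dU\leq\gamma\,dA\leq s^{-1}U\,|dA|$. Gronwall's inequality gives
$W_L\leq U_L\leq e^{\TV(A)/s}$.

(c) Put $s_0=(1+s)/2$, and suppose that $h$ increases on $[u,v]$. In
$\mathcal M(h,s_0)$, start at $u$ with wealth one and hold
$\gamma_t=s^{-1}e^{(h_t-h_u)/s}$ shares. Then $W_u=1-s_0/s$ and
$dW=\gamma\,dh-s_0\,d\gamma=(s-s_0)\,d\gamma$. Therefore
$W_t=(1-s_0/s)e^{(h_t-h_u)/s}$. Decreasing pieces are treated by short
selling. Concatenate the $k$ strategies, and use (a) to pass from
$\mathcal M(h,s_0)$ to $\mathcal M(Y,1)$.
\end{proof}

\subsection{Gaussian Estimates}

For integers $k\geq0$ and $t\in[0,1]$, put
\[
X^k_t:=X_{k+t}-X_k,\qquad \Delta_k:=X^k_1,\qquad
\mathring X^k_t:=X^k_t-t\Delta_k .
\]
Each $\mathring X^k_t$ has bounded variance. It is the integral against $dX$
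of a step function on $[k,k+1]$ which has mean zero and is bounded by one.
Off the diagonal, the covariance density of $dX$ is $H(2H-1)|t-u|^{2H-2}$.
Thus
$|\Cov(\mathring X^j_u,\mathring X^k_t)|\leq C(1+|j-k|)^{2H-4}$, which is
summable. Consequently, for all $u_k\in[0,1]$ and real $x_k$,
\begin{equation}\label{bridges}
\Var\Bigl(\sum_kx_k\mathring X^k_{u_k}\Bigr)\leq C\sum_kx_k^2 .
\end{equation}

Let $\bar X$ be the linear interpolation of $X$ at the integers. On $[0,N]$,
$N\in\mathbb N$, define
\[
\Sigma_N:=\sum_{k<N}|\Delta_k|,\qquad Z_{N,\rho}:=\cV_\rho(X-\bar X),
\qquad\text{so that}\qquad \cV_\rho(X)\leq\Sigma_N+Z_{N,\rho}.
\]

\begin{lemma}\label{moments}
Put $v_N=N^{2H}$ if $H>1/2$ and $v_N=2N$ if $H<1/2$. For $r\geq0$ and
$\rho>0$,
\[
\cE_r[\Sigma_N]\leq N+\frac r2\,v_N,\qquad
\cE_r[Z_{N,\rho}]\leq C_{r,\rho}\,N .
\]
\end{lemma}

\begin{proof}
For the first bound we argue as in \cite{D}. We have
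$\Sigma_N=\max_{|u_k|\leq1}\sum u_k\Delta_k$, and each of these sums has
variance at most $\sum_{j,k<N}|\Cov(\Delta_j,\Delta_k)|\leq v_N$. Gaussian
concentration \cite[Chapter~5]{BLM} gives the claim.

For the second bound we may assume $r>0$. Expand $X-\bar X$ in the
Faber--Schauder tents of height one on the intervals
$[i2^{-l},(i+1)2^{-l}]$, where $l\geq0$ and $0\leq i<N2^l$. The coefficients
$(\zeta_{l,i})_i$ have the law of $(2^{-lH}\mathring X^i_{1/2})_i$. Choose
weights $w_l$ proportional to $2^{-lH/2}$ with sum one. Move each coefficient
toward zero by $\min(|\zeta_{l,i}|,\rho w_l)$. This changes the path by at
most $\rho$, so
\[
Z_{N,\rho}\leq\sum_lZ^l,\qquad
Z^l:=2\sum_i\bigl(|\zeta_{l,i}|-\rho w_l\bigr)^+ .
\]
By \eqref{bridges}, adding a suitable independent centered Gaussian vector to
$(\zeta_{l,i})_i$ produces independent coordinates of variance $C2^{-2lH}$.
This can only increase the expectation of the convex function
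$e^{rZ^l/w_l}$. Hence, with $\mathcal N$ standard normal,
\[
\log\E\bigl[e^{rZ^l/w_l}\bigr]\leq
N2^l\,\E\bigl[e^{Cr|\mathcal N|};\,|\mathcal N|>c\rho2^{lH/2}\bigr]
\leq C_{r,\rho}N,
\]
uniformly in $l$. H\"older's inequality with the weights $w_l$ finishes the
proof.
\end{proof}

We shall use the Mandelbrot--Van Ness representation \cite{MVN}: in law,
\begin{equation}\label{mvn}
X_t=c_H\int_{\R}\bigl((t-u)_+^d-(-u)_+^d\bigr)\,dw_u
\end{equation}
for a two-sided Brownian motion $w$. The next lemma gives the linear lower
bounds in both theorems. Its strategy is a long--short version, with a stop,
of the binary rule in \cite{D}.

\begin{lemma}\label{positive}
There are $\kappa\in(0,1/4)$, $c>0$ and signs $\xi_k\in\{-1,1\}$, each a
function of $\Delta_0,\dots,\Delta_{k-1}$, with the following property. Let
$\psi_k$ be continuous increasing functions, possibly random, with
$\psi_k(y)\geq y-\kappa(1+y^2)$ for $|y|\leq1/\kappa$. Let $F_k$ be the value
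of $1+\kappa\psi_k(\xi_kX^k_t)$ when it first reaches $1/2$, or at $t=1$ if
it does not. Then, for all large $n$,
\[
\PP\Bigl(\sum_{k<n}\log F_k<cn\Bigr)\leq e^{-cn}.
\]
\end{lemma}

\begin{proof}
Let $m_k=\E[\Delta_k\mid\Delta_0,\dots,\Delta_{k-1}]$ and
$e_k=\Delta_k-m_k$. Let $\xi_k$ be the sign of $m_k$, with $\xi_k=1$ if
$m_k=0$. Put
\[
y_k=\min(|m_k|,1)+\xi_ke_k,\qquad z_k=1+|e_k|+\|\mathring X^k\|_\infty .
\]
Then $\xi_k\Delta_k\geq y_k$, $|y_k|\leq z_k$, and $\xi_kX^k_t\geq-z_k$ on
$[0,1]$. If $\kappa z_k\leq1/4$, the level $1/2$ is not reached and
$F_k\geq1+\kappa y_k-2\kappa^2z_k^2$. We then use $\log(1+u)\geq u-u^2$ for
$|u|\leq1/2$. If $\kappa z_k>1/4$, we use $F_k\geq1/2$. In both cases
\begin{equation}\label{one-period}
\log F_k\geq\kappa y_k-16\kappa^2z_k^2 .
\end{equation}

For $k\geq1$ we have
$\Var(m_k)\geq\Cov(\Delta_k,\Delta_{k-1})^2=(2^{2H-1}-1)^2>0$. By
\eqref{mvn}, the variance of
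$\E[\Delta_k\mid\Delta_0,\dots,\Delta_{k-j-1}]$ tends to zero as
$j\to\infty$, uniformly in $k$. Hence, for some fixed $j$, the conditional
variance of $m_k$ given $\Delta_0,\dots,\Delta_{k-j-1}$ is bounded away from
zero. Along $k=j,2j,\dots$, each event $\{|m_k|\geq1\}$ therefore has
conditional probability at least $c$ given the preceding ones. The variables
$\xi_ke_k$ are independent centered Gaussians with variance at most one. It
follows that $\sum_{k<n}y_k\geq cn$ outside an event of exponentially small
probability.

The variable $(\sum_{k<n}\|\mathring X^k\|_\infty^2)^{1/2}$ has mean at most
$C\sqrt n$. By \eqref{bridges}, it is a supremum of centered Gaussian
variables with bounded variances. Gaussian concentration shows that
$\sum_{k<n}z_k^2\leq Cn$, again outside an event of exponentially small
probability. These constants do not depend on $\kappa$. Sum
\eqref{one-period} and take $\kappa$ small.
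\end{proof}

For $H>1/2$ the correlations between distant blocks are not summable. We can
nevertheless decouple functionals that vanish on large paths.

\begin{lemma}\label{decoupling}
Let $H>1/2$ and $\eta\in(0,1)$. Put $u_k=k(1+\eta)$ and
$Y^k=(X_{u_k+t}-X_{u_k})_{0\leq t\leq1}$. There is $C=C(H,\eta)$ such that
\[
\E\Bigl[\prod_{k\in I}\Phi(Y^k)\Bigr]
\leq\Bigl(e^{C(1+\Lambda^2)}\,\E[\Phi(Y^0)]^{1-\eta}\Bigr)^{|I|}
\]
for every finite set $I$ of indices, every $\Lambda>0$, and every measurable
$\Phi:C[0,1]\to[0,1]$ which vanishes when $\|x\|_\infty>\Lambda$.
\end{lemma}

\begin{proof}
Use \eqref{mvn}, and let $\mathcal G_k$ be generated by the increments of $w$
before $u_k-\eta$. The paths $Y^j$, $j<k$, are $\mathcal G_k$-measurable. Put
$D^k=\E[Y^k\mid\mathcal G_k]$. Then $Y^k-D^k$ is independent of
$\mathcal G_k$, and its law $\Gamma$ does not depend on $k$. The path $D^k$
is smooth, with
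\begin{equation}\label{second}
(D^k)''_t=c_Hd(d-1)\int_{-\infty}^{u_k-\eta}(u_k+t-u)^{d-2}\,dw_u .
\end{equation}

\emph{A compact embedding.}
The Cameron--Martin space $(\mathcal H,\|\cdot\|)$ of $\Gamma$ consists of
the functions $h$ with $h_0=0$ and
\[
h'_t=c_Hd\int_{-\eta}^t(t-u)^{d-1}f(u)\,du,\qquad f\in L^2(-\eta,1),
\]
and $\|h\|$ is the least norm of such an $f$. Let $\mathcal W$ be the Sobolev
space of functions with $h_0=0$ and $h''\in L^2(0,1)$. For $h\in\mathcal W$,
extend $h'$ linearly to $[-\eta,0]$ so that $h'_{-\eta}=0$. By Abel's
formula, we may take for $f(u)$ a constant multiple of
$\int_{-\eta}^u(u-v)^{-d}h''_v\,dv$. This integral operator is
Hilbert--Schmidt because $d<1/2$. Thus $\mathcal W$ is compactly embedded in
$\mathcal H$. Since $\|h\|_\infty\leq C\|h\|$, the norm of $\mathcal W$ is
equivalent to $\|h\|+\|h''\|_2$.

Let $\Pi$ be the orthogonal projection in $\mathcal H$ onto the span of the
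covariance functions of $\Gamma$ at the points $i2^{-m}$. Put
$h^\perp=h-\Pi h$. As $m\to\infty$, $\Pi$ converges strongly to the identity,
and hence uniformly on compact sets. Set $\theta=\sqrt{1-\eta}$. For any
$\vartheta\in(0,1/4]$ we can therefore fix $m$ such that
\begin{equation}\label{compact}
\frac{\|h^\perp\|^2}{2(1-\theta)}
\leq\vartheta\bigl(\|h\|^2+\|h''\|_2^2\bigr),\qquad h\in\mathcal W .
\end{equation}

\emph{One block.}
Let $\widehat h$ be the Gaussian linear functional associated with
$h\in\mathcal H$. The functional $\widehat{\Pi h}$ is a linear combination of
the finitely many values $x(i2^{-m})$. Where $\Phi(x)>0$ we thus have
\[
\widehat{\Pi h}(x)\leq C\Lambda\|h\|\leq C^2\Lambda^2+\|h\|^2/4 .
\]
Write $\bar\Phi=\int\Phi\,d\Gamma$. The Cameron--Martin formula, H\"older's
inequality, $\Phi\leq1$ and \eqref{compact} give, for $h\in\mathcal W$,
\begin{align*}
\int\Phi(x+h)\,\Gamma(dx)
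&\leq e^{C\Lambda^2-\|h\|^2/4}\int\Phi\,e^{\widehat{h^\perp}}\,d\Gamma\\
&\leq\exp\Bigl(C\Lambda^2-\frac{\|h\|^2}4
+\frac{\|h^\perp\|^2}{2(1-\theta)}\Bigr)\bar\Phi^{\,\theta}
\leq e^{C\Lambda^2+\vartheta\|h''\|_2^2}\,\bar\Phi^{\,\theta}.
\end{align*}
Since $D^0$ is symmetric and $\cosh\geq1$, the Cameron--Martin formula also
gives $\E[\Phi(Y^0)]\geq\E[e^{-\|D^0\|^2/2}]\,\bar\Phi$. With
$\zeta_k=\|(D^k)''\|_2^2$, we conclude that
\[
\E[\Phi(Y^k)\mid\mathcal G_k]\leq Me^{\vartheta\zeta_k},
\qquad M:=e^{C(1+\Lambda^2)}\,\E[\Phi(Y^0)]^\theta .
\]

\emph{Many blocks.}
Successive conditioning yields
$\E[\prod_{k\in I}\Phi(Y^k)e^{-\vartheta\zeta_k}]\leq M^{|I|}$. By
$\Phi\leq\Phi^\theta$ and H\"older's inequality,
\[
\E\Bigl[\prod_{k\in I}\Phi(Y^k)\Bigr]\leq M^{\theta|I|}\,
\E\Bigl[\exp\Bigl(\frac{\theta\vartheta}{1-\theta}
\sum_{k\in I}\zeta_k\Bigr)\Bigr]^{1-\theta}.
\]
The sum $\sum_{k\in I}\zeta_k$ is a nonnegative quadratic form in white noise
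with trace $C|I|$. The intervals $[u_k,u_k+1]$ are disjoint, and the kernels
in \eqref{second} are dominated by the integrable convolution kernel
$Cv^{d-2}\mathbf 1_{\{v\geq\eta\}}$. By Young's inequality, the operator norm
of the form is bounded independently of $I$. If $\vartheta=\vartheta(H,\eta)$
is small enough, the last expectation is therefore at most $e^{C|I|}$. Since
$\theta^2=1-\eta$, the lemma follows.
\end{proof}

\subsection{Growth Rates}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We first determine the growth of $g_p$, and then pass to the price
\eqref{price}. Since $g_p$ is monotone, integer horizons suffice.

\emph{The case $H>1/2$, $p>0$.}
Lemma~\ref{pathwise}(b), Lemma~\ref{moments} and \eqref{holder} give, for
$p\prec p'$ and $0<\rho<1/2$,
\[
g_p(N)\leq\frac{p'N^{2H}}{2(1-2\rho)^2}+CN .
\]
For the lower bound, let $h_t=p\Cov(X_t,X_N)$. This function increases from
$0$ to $pN^{2H}$ on $[0,N]$. Under
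$d\QQ/d\PP=\exp(pX_N-p^2N^{2H}/2)$, the process $X-h$ is a fractional
Brownian motion. Take the strategy of Lemma~\ref{pathwise}(c) with $k=1$.
Jensen's inequality and Lemma~\ref{moments} give
\[
g_p(N)\geq\E_\QQ[\log W_N]-\frac p2N^{2H}
\geq p\Bigl(\frac1s-\frac12\Bigr)N^{2H}-CN .
\]
Let $N\to\infty$, and then $p'\downarrow p$, $\rho\downarrow0$ and
$s\downarrow1$. We obtain
\begin{equation}\label{super}
\lim_{L\to\infty}L^{-2H}g_p(L)=p/2 .
\end{equation}

\emph{Finiteness, positivity and continuity in case (i).}
Let $\underline c(p)$ and $\overline c(p)$ be the lower and upper limits of
$g_p(L)/L$. They are finite by Lemma~\ref{pathwise}(b) and
Lemma~\ref{moments}.

In $\mathcal M(X,\kappa)$, open at each integer time $k$ a position of
$\kappa\xi_k$ shares per unit of wealth. Close it at time $k+1$, or earlier
if the liquidation value has halved. Lemma~\ref{positive} applies with
$\psi_k(y)=y-\kappa$. If half of the initial wealth is kept in cash, then
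for $q>0$ and large $n$,
\begin{equation}\label{half-cash}
\E[W_n^{-q}]\leq2^q\bigl(e^{-cn}+e^{-qcn}\bigr).
\end{equation}
By \eqref{scaling} and monotonicity in $p$, we get $\underline c(p)>0$ for
all $p$.

For $p<p'<0$ we have $(1+W)^p\leq W^{p'}$. Keeping half of the wealth in cash
therefore gives
\begin{equation}\label{sandwich}
\frac{|p'|}{|p|}\,g_{p'}(L)-\log2\leq g_p(L)\leq g_{p'}(L).
\end{equation}
If $H<1/2$, the functions $p\mapsto pg_p(L)/L$, $L\geq1$, are convex and
uniformly bounded on $(0,1)$, and hence locally equi-Lipschitz. Thus
$\underline c$ and $\overline c$ are continuous at every $p\neq0$ covered by
case (i).

\emph{Existence of the limit when $H<1/2$ or $p=0$.}
We compare $X$ with independent Riemann--Liouville processes, an idea used by
Li and Linde \cite{LL} for small ball constants. By the Molchan--Golosov
representation (see \cite{NVV}), $X_t=\int_0^tK(t,u)\,dw_u$, where the
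Brownian motion $w$ generates the same filtration as $X$ and
\begin{equation}\label{kernel}
K(t,u)=c_H\Bigl[\Bigl(\frac tu\Bigr)^d(t-u)^d
-d\,u^{-d}\int_u^tv^{d-1}(v-u)^d\,dv\Bigr].
\end{equation}
We have $\partial_tK=c_Hd\,(t/u)^d(t-u)^{d-1}$, and
$K(t,u)-c_H(t-u)^d\to0$ as $t\downarrow u$. Fix $L\geq1$, and define
continuous processes starting at zero by
\[
R_t=c_H\int_0^t(t-u)^d\,dw_u,\qquad
Y_t-Y_{kL}=c_H\int_{kL}^t(t-u)^d\,dw_u\quad\text{for }kL\leq t\leq(k+1)L .
\]
The blocks of $Y$ are independent copies of $R|_{[0,L]}$. By the stochastic
Fubini theorem, $X-R$ and $R-Y$ are absolutely continuous, with
\begin{align*}
(X-R)'_t&=c_Hd\int_0^t\bigl((t/u)^d-1\bigr)(t-u)^{d-1}\,dw_u,\\
(R-Y)'_t&=c_Hd\int_0^{kL}(t-u)^{d-1}\,dw_u,\qquad kL<t<(k+1)L .
\end{align*}
The standard deviations are at most $Ct^{H-1}$ and $C(t-kL)^{H-1}$,
respectively. We claim that, if $r=0$, or if $r>0$ and $H<1/2$,
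\begin{equation}\label{coupling}
\begin{aligned}
\cE_r\bigl[\TV_{[0,L]}(X-R)\bigr]&\leq C(L^H+rL^{2H}),\\
\cE_r\bigl[\TV_{[0,nL]}(X-Y)\bigr]&\leq Cn(L^H+rL^{2H}).
\end{aligned}
\end{equation}
For $r=0$, integrate the standard deviations. For $r>0$, let $\zeta$ be a
centered Gaussian process with $\int\|\zeta_t\|_{L^2}\,dt\leq\mathsf m$.
Jensen's inequality gives
\[
\cE_r\Bigl[\int|\zeta_t|\,dt\Bigr]\leq\cE_r\bigl[\mathsf m|\mathcal N|\bigr]
\leq\mathsf m+\frac r2\,\mathsf m^2 .
\]
This bounds $\TV(X-R)$ on both intervals. To treat $R-Y$, split its
derivative on block $k$ according to the block $k-j$ from which the noise
comes. The $j$th part has integrated standard deviation at most
$\mathsf m_j=CL^Hj^{d-1}$. For fixed $j$, these parts are independent over
$k$. Since $d<0$, we have $\mathsf m:=\sum_{j\geq1}\mathsf m_j\leq CL^H$.
H\"older's inequality with the weights $\mathsf m_j/\mathsf m$ yields
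$\cE_r[\TV_{[0,nL]}(R-Y)]\leq n(\mathsf m+r\mathsf m^2/2)$. The
Cauchy--Schwarz inequality now gives \eqref{coupling}.

Let $s>1$ and $p\prec p'\prec p''$. Start with a strategy in
$\mathcal M(X,s^2)$ on $[0,L]$, and transfer it to $\mathcal M(R,s)$ by
Lemma~\ref{pathwise}(a). Run $n$ independent copies of the result, one after
another, in $\mathcal M(Y,s)$. This multiplies $\cE_{p'}[\log W]$ by $n$.
Finally, transfer to $\mathcal M(X,1)$ on $[0,nL]$. By \eqref{scaling},
\eqref{holder} and \eqref{coupling},
\[
g_{p''}(nL)\geq n\Bigl(g_p\bigl(Ls^{-2/H}\bigr)-CL^H
-CL^{2H}\mathbf 1_{\{p\neq0\}}\Bigr).
\]
The error terms are $o(L)$ in the present cases. Letting $n\to\infty$ and
then $L\to\infty$, we get $\underline c(p'')\geq s^{-2/H}\overline c(p)$.
Now let $s\downarrow1$ and $p''\to p$. This gives
$\underline c(p)=\overline c(p)$.

\emph{Existence of the limit when $H>1/2$ and $p=-q<0$.}
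Here the preceding coupling is too weak. A drift of order one over $[0,N]$
has a probability whose logarithm is of order $-N^{2-2H}$, which is not
exponentially small in $N$. We first insure against large drifts by spreading
wealth over many trend-following strategies, in the spirit of \cite{Co}.

Fix $A>q\overline c(p)$. For $\mathbf i\in\{-N,\dots,N\}^N$, let
$h^{\mathbf i}$ be the piecewise linear path with slope $i_k$ on $[k,k+1]$.
Give the strategy of Lemma~\ref{pathwise}(c) for $h^{\mathbf i}$, with $s=2$,
the weight $c_0^N\exp(-\sum_k|i_k|/4)$, where
$c_0^{-1}=\sum_{i\in\mathbb Z}e^{-|i|/4}$. Keep the remainder in cash, and
call the terminal value $W^{(1)}$. On $\{\max_{k<N}|\Delta_k|\leq N\}$,
consider the component in which $i_k$ is an integer nearest to $\Delta_k$.
For it, $\cV_\rho(X-h^{\mathbf i})\leq Z_{N,\rho}+N/2$. Hence
\[
\log W^{(1)}\geq\tfrac14\Sigma_N-C(N+Z_{N,\rho})
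\geq\tfrac14\cV_1(X)-C(N+Z_{N,\rho}).
\]
By Lemma~\ref{moments}, $\PP(Z_{N,\rho}>M_1N)\leq e^{-AN}$ for some $M_1$.
Also, $\PP(\max_{k<N}|\Delta_k|>N)\leq2Ne^{-N^2/2}$. Thus there is
$M=M(H,q,A)$ such that, for large $N$,
\begin{equation}\label{trend}
\E\bigl[(1+W^{(1)})^{-q};\ \cV_1(X)>MN\bigr]\leq3e^{-AN}.
\end{equation}

Next fix $\eta\in(0,1)$ and $L\geq1$. Choose a strategy on $[0,L]$ whose
terminal value $F(X|_{[0,L]})$ satisfies $\E[F^{-q}]\leq2e^{-qg_p(L)}$. Put
$n=\lfloor N/((1+\eta)L)\rfloor$. For $k<n$, let $Y^k$ be the increment path
of $X$ on the interval of length $L$ that starts at $k(1+\eta)L$. Each $Y^k$
is a fractional Brownian motion. On each of these intervals we may therefore
run the chosen strategy with half of the current wealth, using $Y^k$ alone as
its input. The terminal value satisfies
\[
W^{(2)}\geq2^{-n}\prod_{k<n}\bigl(1+F(Y^k)\bigr).
\]
On $\{\cV_1(X)\leq MN\}$ we have, for $n\geq1$,
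\[
\sum_{k<n}\|Y^k\|_\infty\leq MN+2n\leq(4M+2)nL .
\]
So at most $\eta n$ blocks have $\|Y^k\|_\infty>M'L$, where
$M'=(4M+2)/\eta$. Put
$\Phi(x)=(1+F(x))^{-q}\mathbf 1_{\{\|x\|_\infty\leq M'L\}}$. After rescaling
the blocks to length one, Lemma~\ref{decoupling} applies with
$\Lambda=M'L^{1-H}$. Summing over the at most $2^n$ possible sets $I$ of
remaining blocks, we get
\begin{align*}
\E\bigl[(W^{(2)})^{-q};\ \cV_1(X)\leq MN\bigr]
&\leq2^{qn}\sum_{|I|\geq(1-\eta)n}\E\Bigl[\prod_{k\in I}\Phi(Y^k)\Bigr]\\
&\leq\exp\Bigl(n\bigl(CL^{2-2H}-(1-\eta)^2qg_p(L)\bigr)\Bigr).
\end{align*}
Divide the initial wealth equally among cash and the two strategies. Together
with \eqref{trend}, this yields
\[
q\,\underline c(p)\geq
\min\Bigl\{A,\ \frac{(1-\eta)^2qg_p(L)-CL^{2-2H}}{(1+\eta)L}\Bigr\}.
\]
Let $L\to\infty$ along a sequence realizing $\overline c(p)$, noting that
$2-2H<1$. Then let $\eta\downarrow0$. We obtain
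$\underline c(p)=\overline c(p)$. Hence $c_{H,p}$ exists throughout case (i).

\emph{Large risk aversion.}
By \eqref{sandwich}, $|p|c_{H,p}$ is nondecreasing in $|p|$ for $p<0$. On
$\{\max_{[0,L]}|X|\leq1/4\}$, Lemma~\ref{pathwise}(b) gives $W_L\leq1$. This
event has probability at least $e^{-CL}$ for $L\geq1$; see \cite{MR}.
Therefore $|p|c_{H,p}\leq C$ for all $p<0$.

\emph{Passage to the geometric price.}
Put $N=T(\sigma/\varepsilon)^{1/H}$ and change the time scale to $[0,N]$. The
ask and bid prices become
\[
a_t=\exp\bigl(\varepsilon(X_t+\widetilde\mu_t)\bigr),\qquad
b_t=e^{-\varepsilon}a_t,\qquad
\widetilde\mu_t=\varepsilon^{-1}\mu(tT/N),
\]
where $X$ is a fractional Brownian motion. Fix $\eta\in(0,1/16)$ and put
$M=\frac12\sqrt{\eta/\varepsilon}$. Let $\tau_{i+1}$ be the first time after
$\tau_i$ at which $X$ has moved by $M$ or $\widetilde\mu$ has moved by
$\eta$, capped at $N$. Define
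\[
\Psi_i(u)=X_{\tau_i}+\frac12
+\frac1\varepsilon\Bigl(\frac u{a_{\tau_i}}-1\Bigr).
\]
For small $\varepsilon$ we have $M\geq4$, and
$|(e^{\varepsilon y}-1)/\varepsilon-y|\leq\varepsilon y^2\leq\eta$ whenever
$|y|\leq2M$. Hence, on $[\tau_i,\tau_{i+1}]$,
\[
\bigl|\Psi_i(a)-(X+\tfrac12)\bigr|\leq2\eta,\qquad
\bigl|\Psi_i(b)-(X-\tfrac12)\bigr|\leq2\eta .
\]
Lemma~\ref{transfer}, with $\kappa=\eta$, transfers strategies from
$\mathcal M(X,1+8\eta)$ to $(b,a)$. With the maps $\Psi_i^{-1}$, it also
transfers them from $(b,a)$ to $\mathcal M(X,1-8\eta)$. The number of
restarts satisfies
\[
\nu\leq\frac{\cV_1(X)}{M-2}+\frac{\TV(\widetilde\mu)}\eta
\leq C\bigl(\sqrt\varepsilon\,\cV_1(X)+\varepsilon^{-1}\bigr).
\]
Since $\varepsilon$ is a constant multiple of $N^{-H}$, Lemma~\ref{moments}
gives, for every fixed $r\geq0$,
\[
\cE_r[\nu]\leq C\bigl(\sqrt\varepsilon\,N+\varepsilon\,v_{\lceil N\rceil}
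+\varepsilon^{-1}\bigr)=o(N).
\]
By \eqref{scaling} and \eqref{holder}, for $p_-\prec p\prec p_+$,
\[
g_{p_-}\bigl(N(1+8\eta)^{-1/H}\bigr)-o(N)\leq G_{\varepsilon,p}
\leq g_{p_+}\bigl(N(1-8\eta)^{-1/H}\bigr)+o(N).
\]
In case (i), divide by $N$. In case (ii), divide by
$N^{2H}=\sigma^2T^{2H}/\varepsilon^2$ and use \eqref{super}. Let
$\varepsilon\downarrow0$, and then $\eta\downarrow0$ and $p_\pm\to p$. This
proves both assertions.
\end{proof}

\section{Stop-Loss Orders: Persistence and Growth}\label{sec:stop}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\emph{Removal of the drift.}
The kernel \eqref{kernel} is positive and homogeneous of degree $d$. For
$\alpha>H$ it therefore maps the function $u^{\alpha-H-1/2}\in L^2(0,T)$ to a
positive multiple of $t^\alpha$. Hence $t$ and $t^{2H}$ belong to the
Cameron--Martin space of $B^H$ on $[0,T]$. It follows that $\sigma^{-1}\log S$
is a fractional Brownian motion under some $\PP_0\sim\PP$, and both densities
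have moments of all orders. For $p<p'$ of the same sign, H\"older's
inequality bounds $\cE_p$ under either measure by $\cE_{p'}$ under the other,
plus a constant.

For $p\neq0$ the assertions concern open ranges of $p$, and their leading
terms do not involve $p$. We may thus assume $\mu=0$ in proving them. For
$p=0$, the lower bound follows by monotonicity, and we treat the upper bound
separately below. With $\delta=\sigma(T/n)^H$, the log return during period
$k$ is now $\delta X^k_t$, $0\leq t\leq1$.

\emph{The linear lower bound.}
For large $n$ we have $\delta\leq\kappa$. Take $\pi_k=\kappa\xi_k/\delta$ and
$\ell_k=1/2$. Lemma~\ref{positive} applies with
$\psi_k(y)=\xi_k(e^{\xi_k\delta y}-1)/\delta$. Running this strategy with
half of the initial wealth is again a stop-loss strategy. As in
\eqref{half-cash}, we obtain $\widehat G_{n,p}\geq cn$ for every $p$.

\emph{Upper bounds.}
Assume $\delta\leq1$. For $\tau\in(0,1]$ put
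\[
\omega_k:=\tau^{-H}\min\Bigl\{\max_{t\leq\tau}X^k_t,\
\max_{t\leq\tau}(-X^k_t)\Bigr\}.
\]
The law of $\omega_k$ depends on neither $k$ nor $\tau$. By \eqref{molchan},
$1/\omega_k$ has finite moments of every positive order below $p_H$. Put
$x=\delta\tau^H\omega_k$. If the stop order is not executed, then a long
position satisfies $\pi_k(1-e^{-x})<1$, and a short one satisfies
$|\pi_k|(e^x-1)<1$. In either case $|\pi_k|\leq1+1/x$. If the order is
executed, then $F_k\leq1$. Using $|e^y-1|\leq|y|e^{|y|}$, we find
\[
F_k\leq\tau^{-H}\bigl(1+\omega_k^{-1}\bigr)(1+|\Delta_k|)\,
e^{\delta|\Delta_k|}.
\]
For $\lambda\geq1$ we have $1+|y|\leq\lambda e^{|y|/\lambda}$. Hence every
strategy satisfies
\begin{equation}\label{stop-upper}
\sum_{k<n}\log F_k\leq n\log\bigl(\lambda\tau^{-H}\bigr)
+\sum_{k<n}\log\bigl(1+\omega_k^{-1}\bigr)
+\bigl(\delta+\lambda^{-1}\bigr)\Sigma_n .
\end{equation}
For $\lambda=\tau=1$, the right side has $L^2(\PP_0)$-norm $O(n)$. By the
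Cauchy--Schwarz inequality its $\PP$-expectation is $O(n)$. This proves the
upper bound for $p\leq0$, with or without drift.

Now let $0<p<\min(1,p_H)$. Choose $p'\succ p$ and $\alpha>1$ with
$\alpha p'<p_H$. Put
\[
\lambda=n^{\max(d,0)},\qquad \tau=\tau_0\lambda^{-1/(1-H)},
\]
where $\tau_0>0$ is small. By a theorem of Norros and Saksman \cite{NS}, the
maximal correlation between the Gaussian spaces spanned by the increments on
$[j,j+\tau]$ and on $[k,k+\tau]$ is at most $C(\tau/|j-k|)^{2-2H}$. The sum
of these bounds over $j\neq k$, $j<n$, is at most
$C\tau^{2-2H}\lambda^2=C\tau_0^{2-2H}$. We fix $\tau_0$ so that this is at
most $\alpha-1$. The joint covariance of the $n$ blocks is then at most
$\alpha$ times its block diagonal part.

Under this condition, the inequality of Chen, Dafnis and Paouris
\cite[Theorem~1]{CDP} states that
$\E[\prod_kf_k]\leq\prod_k\|f_k\|_{L^\alpha}$ for nonnegative functions $f_k$
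of the individual blocks. It is stated in finite dimensions. We apply it on
finite grids to truncations of $(1+\omega_k^{-1})^{p'}$, and pass to the
limit by bounded and then monotone convergence. This gives
\[
\cE_{p'}\Bigl[\sum_{k<n}\log\bigl(1+\omega_k^{-1}\bigr)\Bigr]
\leq n\,\cE_{\alpha p'}\bigl[\log\bigl(1+\omega_0^{-1}\bigr)\bigr]\leq Cn .
\]
Since $\delta\leq C/\lambda$ and $v_n\leq2n\lambda^2$, Lemma~\ref{moments}
gives $\cE_r[(\delta+\lambda^{-1})\Sigma_n]=O(n)$ for every fixed $r$. From
\eqref{stop-upper} and \eqref{holder} we conclude that
\[
\widehat G_{n,p}\leq\frac{n\log\lambda}{1-H}+O(n).
\]
If $H<1/2$, then $\lambda=1$ and $p_H>1$, which completes (i). If $H>1/2$,
this is the upper bound in (ii).

\emph{The lower bound in (ii).}
Let $H>1/2$ and $\lambda=n^d$. Choose $M$ such that the event
$\{X_t+t\geq-M\text{ for all }t\geq0\}$ has probability at least $1/2$. Put
$x=M\lambda^{-H/(1-H)}$. By self-similarity, the event
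$\{X_t+\lambda t\geq-x\text{ for all }t\geq0\}$ has the same probability.
Define
\[
E_n:=\Bigl\{\min_{0\leq t\leq1}X^k_t\geq-x\text{ and }\Delta_k\geq\lambda
\text{ for all }k<n\Bigr\}.
\]
Let $\QQ$ be the measure under which $X_t-\lambda t$ is a fractional Brownian
motion on $[0,n]$. All covariances $\Cov(X^j_u,X^k_t)$ are nonnegative. By
Slepian's inequality, $\QQ(E_n)$ is at least the product of the
$\QQ$-probabilities of the $2n$ conditions, so $\QQ(E_n)\geq4^{-n}$. By
scaling, the squared Cameron--Martin norm of $\lambda t$ on $[0,n]$ is
$C\lambda^2n^{2-2H}=Cn$. Hence
\[
\PP(E_n)\geq\frac{\QQ(E_n)^2}{\E[(d\QQ/d\PP)^2]}\geq e^{-Cn}.
\]
Take $\pi_k=1/(2\delta x)$ and $\ell_k=1$. Since $e^y-1\geq y$, no stop order
is executed on $E_n$, and there $F_k\geq\lambda/(2x)$. Thus, for $p>0$,
\[
\widehat G_{n,p}\geq n\log\frac\lambda{2x}-\frac{Cn}p
=\frac d{1-H}\,n\log n-O(n).
\]
This proves (ii).

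\emph{Infinite value.}
Let $H>1/2$ and $p>p_H$. Trade only in the first period, with
$\pi_0=1/(2\delta x)$ and $\ell_0=1$, where now $x>0$ is arbitrary. Slepian's
inequality and \eqref{molchan} give
\[
\E[F_0^p]\geq(2x)^{-p}\,\PP\Bigl(\min_{[0,1]}X\geq-x\Bigr)\PP(X_1\geq1)
=x^{p_H-p+o(1)}.
\]
Letting $x\downarrow0$ proves (iii).
\end{proof}

\section{Discussion of the Growth Rates}\label{sec:discussion}

The spread $\varepsilon=n^{-H}$ corresponds to $n$ trading dates. With this
identification, the logarithm of the power certainty equivalent has the
following orders of growth.
\begin{center}
\begin{tabular}{l|ccc}
 & $H<\frac12$ or $p\leq0$ & $H>\frac12$, $0<p<p_H$
 & $H>\frac12$, $p_H<p<1$\\[2pt]\hline
grid \cite{D} & $n^{1-H}$ & $n^{1-H}$ & $n^{1-H}$\\
grid with stop-loss orders & $n$ & $n\log n$ & $\infty$\\
proportional costs & $n$ & $n^{2H}$ & $n^{2H}$
\end{tabular}
\end{center}
In the first column, leverage restores the rate $n$ that \cite{D} obtains for
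exponential utility. The other two columns show an effect of preferences that
cannot be seen without leverage.

The larger rates under proportional costs are indeed due to leverage. Suppose
that $\beta,\gamma\geq0$. Let $A$ be continuous and of finite variation, with
$e^A$ between the bid and ask prices. Then $U=\beta+\gamma e^A$ dominates $W$
and satisfies $dU\leq U|dA|$. In the notation of the last step of
Section~\ref{sec:main}, this gives
$\log W_T\leq\varepsilon\cV_{1/2}(X)+\TV(\mu)$. By Lemma~\ref{moments}, the
value over such strategies is $O(\varepsilon^{1-1/H})=O(n^{1-H})$ for every
$p<1$.

Several questions remain open. We have no closed formula for $c_{H,p}$. In
Theorem~\ref{thm2}(i) we determine the order of growth but do not prove that
$\widehat G_{n,p}/n$ converges, and the boundary case $p=p_H$ is not covered.
Finally, our strategies approach the value only at leading order, and the
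proofs do not describe the exact optimizers.

\begin{thebibliography}{99}

\bibitem{A} A.~Autran, \emph{Singular tracking of fractional Brownian motion
under proportional costs}, arXiv:2611.01727, 2026.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
Inequalities}, Oxford University Press, 2013.

\bibitem{CDP} W.-K.~Chen, N.~Dafnis, and G.~Paouris, \emph{Improved H\"older
and reverse H\"older inequalities for Gaussian random vectors}, Adv. Math.,
280 (2015), pp.~643--689.

\bibitem{Ch} P.~Cheridito, \emph{Arbitrage in fractional Brownian motion
models}, Finance Stoch., 7 (2003), pp.~533--553.

\bibitem{Co} T.~M.~Cover, \emph{Universal portfolios}, Math. Finance, 1
(1991), pp.~1--29.

\bibitem{CPSY} C.~Czichowsky, R.~Peyre, W.~Schachermayer, and J.~Yang,
\emph{Shadow prices, fractional Brownian motion, and portfolio optimisation
under transaction costs}, Finance Stoch., 22 (2018), pp.~161--180.

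\bibitem{CS} C.~Czichowsky and W.~Schachermayer, \emph{Portfolio optimisation
beyond semimartingales: shadow prices and fractional Brownian motion}, Ann.
Appl. Probab., 27 (2017), pp.~1414--1451.

\bibitem{D} Y.~Dolinsky, \emph{High-frequency exponential-utility
maximization under fractional Brownian motion}, arXiv:2608.05357, 2026.

\bibitem{G} P.~Guasoni, \emph{No arbitrage under transaction costs, with
fractional Brownian motion and beyond}, Math. Finance, 16 (2006),
pp.~569--582.

\bibitem{GMR} P.~Guasoni, Y.~Mishura, and M.~R\'asonyi, \emph{High-frequency
trading with fractional Brownian motion}, Finance Stoch., 25 (2021),
pp.~277--310.

\bibitem{GNR} P.~Guasoni, Z.~Nika, and M.~R\'asonyi, \emph{Trading fractional
Brownian motion}, SIAM J. Financial Math., 10 (2019), pp.~769--789.

\bibitem{JS} K.~Jane\v{c}ek and S.~E.~Shreve, \emph{Asymptotic analysis for
optimal investment and consumption with transaction costs}, Finance Stoch., 8
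(2004), pp.~181--206.

\bibitem{LL} W.~V.~Li and W.~Linde, \emph{Existence of small ball constants
for fractional Brownian motions}, C. R. Acad. Sci. Paris S\'er. I Math., 326
(1998), pp.~1329--1334.

\bibitem{Lo} R.~M.~{\L}ochowski, \emph{On a generalisation of the
Hahn--Jordan decomposition for real c\`adl\`ag functions}, Colloq. Math., 132
(2013), pp.~121--138.

\bibitem{MVN} B.~B.~Mandelbrot and J.~W.~Van Ness, \emph{Fractional Brownian
motions, fractional noises and applications}, SIAM Rev., 10 (1968),
pp.~422--437.

\bibitem{Mo} G.~M.~Molchan, \emph{Maximum of a fractional Brownian motion:
probabilities of small values}, Comm. Math. Phys., 205 (1999), pp.~97--111.

\bibitem{MR} D.~Monrad and H.~Rootz\'en, \emph{Small values of Gaussian
processes and functional laws of the iterated logarithm}, Probab. Theory
Related Fields, 101 (1995), pp.~173--192.

\bibitem{NS} I.~Norros and E.~Saksman, \emph{Local independence of fractional
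Brownian motion}, Stochastic Process. Appl., 119 (2009), pp.~3155--3172. The
result used is Theorem~4 of arXiv:0711.4809.

\bibitem{NVV} I.~Norros, E.~Valkeila, and J.~Virtamo, \emph{An elementary
approach to a Girsanov formula and other analytical results on fractional
Brownian motions}, Bernoulli, 5 (1999), pp.~571--587.

\bibitem{P} R.~Peyre, \emph{The amazing trading of fractional Brownian
motion}, seminar abstract on joint work with C.~Czichowsky and
W.~Schachermayer, Imperial College London.

\bibitem{R} L.~C.~G.~Rogers, \emph{Arbitrage with fractional Brownian
motion}, Math. Finance, 7 (1997), pp.~95--105.

\end{thebibliography}

\end{document}
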